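# Back-to-back regression without splitting: the Gaussian case

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-to-back regression (B2B) scores $p$ correlated factors against $q$ channels by fitting two regressions on disjoint parts of $n$ samples and averaging over splits. We ask whether the splitting is needed. For Gaussian data and least squares, the average over all orthogonal splits does not depend on the split ratio, and we evaluate it. It is a triple integral in the sample canonical correlations, with a weight known from the theory of chaotic scattering. This formula is the minimum-variance unbiased estimator of the canonical correlation matrix and of Pillai's trace, so it extends the Olkin–Pratt estimator from one response to any number. For $p,q\ge2$ it is unbiased when $n\ge p+q$, and no estimator is unbiased with fewer samples. Even below this threshold, its bias is exponentially small and its scores are root-$n$ accurate, provided $n$ exceeds $\max(p,q)$ by a constant factor.

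## 1 Introduction

A decoder that is fitted and evaluated on the same data overstates how much the observations reveal. B2B (King et al., 2020) avoids this by decoding the factors on one half of the sample, and then regressing the decoded factors on the true ones in the other half. This remedy has two costs.

First, it uses up samples. Without regularization, each half must exceed the dimension of its own regression.

Second, the result depends on arbitrary choices: the split ratio, the splits drawn and their number.

With a single factor, both costs can be avoided. The target is then a squared multiple correlation, for which Olkin & Pratt (1958) found the best unbiased estimator. With several factors and several channels, the split-free corrections we know of are approximate.

We give the exact correction in every dimension and find the least sample size at which one exists. Our results concern unregularized B2B with Gaussian noise. Section 2 states the estimator and its guarantees, and Section 3 works through examples. The proofs are in the Appendix.

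## 2 Split-free back-to-back regression

Let $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$. The rows of $(X,Y)$ are independent $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ unknown. This covers the model $Y=(XE+N)F+M$ of King et al. when the factors and noise are Gaussian and nondegenerate. If the means are unknown, center the data and replace $n$ by $n-1$.

For a split into $n_1$ and $n_2$ rows, the B2B estimate and its target are

$$\hat H=(X_2^\top X_2)^{-1}X_2^\top Y_2\,(Y_1^\top Y_1)^{-1}Y_1^\top X_1,\qquad H=\Sigma_{XX}^{-1}\Sigma_{XY}\Sigma_{YY}^{-1}\Sigma_{YX}. \tag{1}$$

The eigenvalues of $H$ are the squared canonical correlations, and $\operatorname{tr}H$ is the population Pillai trace. The *score* $H_{ii}$ vanishes when factor $i$ is non-causal. We study the estimation of $H$, and do not assume that every causal factor has a positive score.

### 2.1 Algorithm

Assume $n\ge\max(p,q)+2$. Let $R$ be the result of running both regressions on the whole sample, and define

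$$R=(X^\top X)^{-1}X^\top Y(Y^\top Y)^{-1}Y^\top X,$$

$$D(u)=(1+u)^{n-p-q}\det(I+uR),\qquad \tau=n-p-q+\operatorname{tr}R.$$

The matrix $R$ is diagonalizable with eigenvalues in $[0,1]$. For $u,v>0$, $0<t<1$ and $y\in[0,1]$, set

$$\omega=\frac{t\,|u-v|}{\sqrt{uv}\,(u+t)^2(v+t)^2},\qquad \Pi=\frac{D(-t)}{\sqrt{D(u)D(v)}},\qquad \sigma(y)=\frac u{1+uy}+\frac v{1+vy}+\frac{2t}{1-ty}.$$

Write

$$\langle f\rangle=\frac18\int_0^1\!\!\int_0^\infty\!\!\int_0^\infty\omega\,\Pi\,f\;du\,dv\,dt .$$

The estimator is

$$\boxed{\,H^\star=I-(n-p-1)\,\phi(R),\qquad \phi(y)=\big\langle(1-y)\,\sigma(y)\big\rangle.\,} \tag{2}$$

**Algorithm 1: Split-free B2B.**

1. Compute $R$ and diagonalize it.
2. Evaluate $\phi(y)$ at each eigenvalue $y$.
3. Keep the eigenvectors and replace each $y$ by $1-(n-p-1)\phi(y)$.

The integrand is nonnegative, and the integral is three-dimensional for all $p$ and $q$.

### 2.2 Theoretical guarantees

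**Theorem 1** (exact unbiasedness). *Let $n\ge\max(p,q)+2$. Then $H^\star$ is almost surely finite and is integrable. If also $n\ge p+q$, then $\mathbb EH^\star=H$ for every $\Sigma$. In that case $H^\star$, and each linear functional of it, has the least risk among unbiased estimators under every convex loss.*

*Proof.* See Appendix A.2. □

The first consequence identifies what splitting computes.

**Corollary 1** (the split ratio is irrelevant). *Let $n_1\ge q+1$ and $n_2\ge p+1$, with $n_1+n_2=n$. If $O$ is a uniformly random orthogonal $n\times n$ matrix, then almost surely*

$$\mathbb E_O\,\hat H(OX,OY)=H^\star(X,Y).$$

*No average of $\hat H$ over data-independent splits has smaller convex risk than $H^\star$.*

Experimental factors are often discrete or chosen by design. Non-causal scores remain centered at zero in that setting.

**Corollary 2** (arbitrary designs). *Let $n\ge p+q+2$ and let $X$ be any fixed matrix of rank $p$. Suppose $Y-XL$ has i.i.d. centered, nondegenerate Gaussian rows. If row $i$ of $L$ is zero, then $\mathbb EH^\star_{ii}=0$.*

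The sample size in Theorem 1 cannot be lowered.

**Theorem 2** (sharp threshold). *If $n<p+q$, then neither $\operatorname{tr}H$ nor any score $H_{ii}$ has an estimator that is unbiased on a nonempty open set of covariances. Hence, for $p,q\ge2$, each of these has an unbiased estimator if and only if $n\ge p+q$.*

*Proof.* See Appendix A.3. □

The trace of (2) has a symmetric form, and (2) itself has an elementary approximation with a deterministic error bound.

**Theorem 3** (simplifications). *Let $n\ge\max(p,q)+2$. Almost surely,*

$$\operatorname{tr}H^\star=n-1-(n-p-1)(n-q-1)\,\langle u+v+2t\rangle, \tag{3}$$

*which is unchanged when $X$ and $Y$ are exchanged. Define*

$$H^{\rm adj}=I-\frac{n-p-1}{n-p-q+\operatorname{tr}R}\,(I-R). \tag{4}$$

*If $\tau>6$, every eigenvalue of $H^\star-H^{\rm adj}$ has modulus at most $2(n-p-1)/(\tau-6)^2$.*

*Proof.* See Appendix A.4. □

The last result holds on both sides of the threshold $n=p+q$. Let $V_i=(\Sigma_{XX})_{ii}(\Sigma_{XX}^{-1})_{ii}$ be the variance inflation factor of factor $i$.

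**Theorem 4** (high dimensions). *For each $\delta\in(0,1)$ there are $c,C,n_0>0$ such that, whenever $n\ge n_0$ and $\max(p,q)\le(1-\delta)n$, every $\Sigma\succ0$ satisfies*

$$|\mathbb EH^\star_{ii}-H_{ii}|\le C\sqrt{V_i}\,e^{-cn},\qquad \mathbb E(H^\star_{ii}-H_{ii})^2\le\frac{CV_i}n,$$

$$\mathbb E(\operatorname{tr}H^\star-\operatorname{tr}H)^2\le\frac{C\min(p,q)}n.$$

*Proof.* See Appendix A.5. □

No sparsity, low rank or eigenvalue gap is assumed. Both mean squared errors have the order of the Cramér–Rao bounds at $H=I/2$ with $p\le q$, which are $(V_i+1)/(4n)$ and $p/(2n)$ (Appendix A.5).

## 3 Examples

The following comparisons are analytic. We report no simulations.

### 3.1 One factor

For $p=1$, $R$ is the sample squared multiple correlation. The best unbiased estimator is unique, so (2) equals the Olkin–Pratt estimator

$$1-\frac{n-2}{n-q}(1-R)\;{}_2F_1\!\Big(1,1;\frac{n-q+2}2;1-R\Big).$$

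### 3.2 Baselines at the threshold

Take $p=q=n/2$. Let $n/4$ canonical correlations tend to one and let the others be zero, so that $\operatorname{tr}H\to n/4$.

In the limit, the column spaces of $X$ and $Y$ share $n/4$ dimensions. What remains of them are independent uniform subspaces of dimension $n/4$ in a space of dimension $3n/4$. Thus $\mathbb E\operatorname{tr}R\to n/4+n/12$.

| Estimator of $\operatorname{tr}H$ | Limiting mean |
|---|---|
| Unsplit, $\operatorname{tr}R$ | $n/3$ |
| Serlin's adjustment, $p-\frac n{n-q}(p-\operatorname{tr}R)$ | $n/6$ |
| Split B2B | no mean exists |
| $\operatorname{tr}H^\star$ | $n/4$ |

The first two estimators miss by a third of the target. Split B2B must invert square Gaussian matrices, which produces Cauchy tails. By Theorem 4, the variance of $\operatorname{tr}H^\star$ stays bounded as $n$ grows.

### 3.3 Magnetoencephalography dimensions

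The recordings analyzed by King et al. have $n\approx2700$, $p=4$ and $q=301$. With $n=2700$ we have $\tau\ge2395$, so the eigenvalues of $H^\star$ and $H^{\rm adj}$ differ by less than $10^{-3}$. At this size, one unsplit fit and the rescaling (4) can replace the integral.

## 4 Related work

The closest result is that of Olkin & Pratt (1958), which covers $\operatorname{tr}H$ when $\min(p,q)=1$. For two sets of variables, Lawley (1959) gave asymptotic bias expansions, and Serlin (1982) and Cohen & Nee (1984) proposed approximate adjustments. Leung & Muirhead (1987) studied related parameter matrices under squared error loss. We have not found an exact best unbiased estimator of $H$ or $\operatorname{tr}H$ for $p,q\ge2$, or the threshold of Theorem 2, in the literature.

When the dimensions are proportional to $n$, Bao et al. (2019) and Bykhovskaya & Gorin (2023) recover finitely many sufficiently strong canonical correlations. Recent work on ridge CCA estimates the population correlation of a fitted pair of variates (arXiv:2612.50207). Theorem 4 concerns a different target and allows any spectrum. Koltchinskii (2017) reduces the bias of smooth covariance functionals by approximately inverting the Wishart expectation, in dimension at most $n^\alpha$ with $\alpha<1$. Theorem 1 inverts it exactly for $H$. An exact inversion was recently obtained for the Gaussian Fréchet distance (arXiv:2612.19971).

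Schur et al. (2026) average a cross-moment statistic over all splits in closed form. In (1), each half also contributes a matrix inverse. Marzetta et al. (2010) average inverse covariances over random projections of the features. Ratios similar to (4) occur for least-squares ensembles on overlapping feature sets (LeJeune et al., 2020).

The weight $\omega\Pi$ is due to Verbaarschot, Weidenmüller & Zirnbauer (1985), who derived it for compound-nucleus scattering. For $n>p+q$, it corresponds to $n-p-q-1$ perfectly coupled channels, together with $p$ channels whose transmission coefficients are the eigenvalues of $R$. Our proofs use no scattering theory. They use Gaussian integration by parts in the manner of Stein and of Haff (1979), and the Grassmann treatment of determinantal differential operators (see Caracciolo et al., 2013).

## 5 Conclusion

For Gaussian least squares, the splits in B2B can be replaced by an explicit correction of the eigenvalues of one unsplit fit. For $p,q\ge2$, this correction is the best unbiased estimator whenever an unbiased estimator exists. It remains accurate at sample sizes where no least-squares split can be fitted. Ridge penalties and non-Gaussian noise are not covered.

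## A Appendix

### A.1 Preliminaries

Except in A.3, we assume $n\ge\max(p,q)+2$. Unmarked matrix norms are operator norms.

**Residual coordinates.** Put $m=n-q$ and $\Psi=\Sigma_{XX}(I-H)$, the conditional covariance of a row of $X$ given $Y$. Given $Y$, rotate $\mathbb R^n$ so that its columns span the first $q$ coordinates. Then $X$ consists of a $q\times p$ block $X_0$ and an $m\times p$ block $Z$. The rows $z_k$ of $Z$ are i.i.d. $\mathcal N(0,\Psi)$ and independent of $(Y,X_0)$. Set

$$B=X_0^\top X_0,\qquad T=Z^\top Z,\qquad A=B+T=X^\top X,\qquad W=I_m-ZA^{-1}Z^\top.$$

Then $R=A^{-1}B$. Let $x_1,\dots,x_m\in[0,1]$ be the eigenvalues of $W$. The eigenvalues of $R$ and $W$ below $1$ agree, with multiplicity. Almost surely, $R$ has the eigenvalue $1$ if and only if $n<p+q$.

Sylvester's determinant identity gives

$$D(u)=\prod_j(1+ux_j),\qquad \tau=\sum_jx_j.$$

The degree of $D$ is almost surely $n-\max(p,q)\ge2$. Also,

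$$D(u)\ge\max\{1+\tau u,\ (1+u)^\tau\},\qquad 0\le D(-t)\le e^{-\tau t},\qquad 0\le\Pi\le1. \tag{5}$$

The matrix $A^{1/2}RA^{-1/2}$ is symmetric. Hence, with maxima over the spectrum of $R$,

$$\|f(R)\|\le\operatorname{cond}(X)\max|f|,\qquad \|f(R)A^{-1}\|\le\|A^{-1}\|\max|f|. \tag{6}$$

Since $\mathbb EA^{-1}=\Sigma_{XX}^{-1}/(n-p-1)$, both $\|A^{-1}\|$ and $\operatorname{cond}(X)$ are integrable.

**An integrability principle.** Suppose a function of $X$ and a function of the spectrum of $R$ are each integrable whenever $\Sigma$ is a multiple of $I$. Then their product is integrable for every $\Sigma$. Indeed, the two are independent when $\Sigma$ is a multiple of $I$, and the density under $\Sigma$ is at most a constant times the density under $\|\Sigma\|I$.

In particular, $\tau^{-1/2}\|A^{-1}\|$ is integrable. This is because $\tau\ge W_{11}$, which is $\mathrm{Beta}(\frac{n-p}2,\frac p2)$ when $\Sigma$ is a multiple of $I$, and $n-p\ge2$.

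**Integrals of $\omega$.** Substituting $u=\tan^2(\alpha/2)$ and $v=\tan^2(\gamma/2)$ gives

$$\iint\omega(u,v,1)\,du\,dv=\frac12\int_0^\pi\!\!\int_0^\pi|\cos\alpha-\cos\gamma|\,d\alpha\,d\gamma=4.$$

The function $\omega$ is homogeneous of degree $-3$. So $\frac14t\omega\,du\,dv$ is a probability measure for each $t>0$, obtained from the one at $t=1$ by dilation by $t$. With $s=u+v+2t$ and $f\ge0$, it follows that

$$\iiint_{(0,\infty)^3}\omega\,f(s)=4\int_0^\infty f(s)\,\frac{ds}s. \tag{7}$$

Next, $\int_0^1\int_0^\infty tv^{-1/2}(v+t)^{-2}\,dv\,dt=\pi$, and $\omega s=t(uv)^{-1/2}|(u+t)^{-2}-(v+t)^{-2}|$. Therefore

$$\int_0^1\!\!\int_0^u\omega\,dv\,dt\le\pi u^{-3/2},\qquad \int_0^1\!\!\iint\frac{\omega s}{(1+u)(1+v)}\,du\,dv\,dt\le2\pi^2. \tag{8}$$

### A.2 Proof of Theorem 1 and its corollaries

We integrate by parts twice, first in the data and then in $(u,v,t)$.

Write $(u_1,u_2,u_3)=(u,v,-t)$, $(\kappa_1,\kappa_2,\kappa_3)=(1,1,-2)$ and $\partial_a=\partial/\partial u_a$. Then

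$$\sum_a\kappa_a=0,\qquad \kappa_a^2-2=-\kappa_a,$$

$$\Pi=\prod_aD(u_a)^{-\kappa_a/2},\qquad \omega=\prod_a|u_a|^{\kappa_a^2/2-1}\prod_{a<b}|u_a-u_b|^{\kappa_a\kappa_b}.$$

For $y\in[0,1]$, put

$$s_a=\frac{u_a}{1+u_ay},\qquad g_a=\frac{1+u_a}{1+u_ay}=1+(1-y)s_a,\qquad \ell_a=\frac{D'(u_a)}{D(u_a)}.$$

Thus $\sigma(y)=\sum_a\kappa_as_a$. Define

$$K(y)=\sum_a\kappa_au_a\,(g_a\ell_a-\partial_ag_a)+y(1-y)\,\sigma(y)^2. \tag{9}$$

**Lemma 1.** *For fixed $(u,v,t)$,*

$$\mathbb E\big[\Pi\,\sigma(R)(I-R)\big]=\mathbb E\big[\Pi\,K(R)A^{-1}\big]\Psi.$$

*Proof.* Let $M_a=A+u_aB$ and $G_a=M_a^{-1}A=(I+u_aR)^{-1}$. With $Q=\Pi\sum_a\kappa_au_aM_a^{-1}$, the left side is $\mathbb E[QT]=\sum_k\mathbb E[Qz_kz_k^\top]$.

We apply Stein's identity $\mathbb E[f(z)z^\top]=\mathbb E[\partial f/\partial z]\Psi$ to $z_k\mapsto Qz_k$, given $X_0$ and the other rows. This map is smooth with polynomially bounded derivative, because $M_a\succeq(1-t)(A-z_kz_k^\top)\succ0$ almost surely. Since $z_k^\top A^{-1}z_k\le1$, every term below is bounded by a constant times $\operatorname{cond}(X)$ or $\|A^{-1}\|$. The conditioning can therefore be removed.

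The factors $\det A$ cancel in $\Pi$, so $\Pi$ is a constant times $\prod_b(\det M_b)^{-\kappa_b/2}$. The Jacobian of $z\mapsto\Pi M_a^{-1}z$ at $z=z_k$ is thus

$$\Pi\Big[(1-z^\top M_a^{-1}z)M_a^{-1}-M_a^{-1}zz^\top M_a^{-1}-\sum_b\kappa_bM_a^{-1}zz^\top M_b^{-1}\Big].$$

Sum over $k$, using

$$M_a^{-1}T=G_a(I-R),\qquad m-\operatorname{tr}(M_a^{-1}T)=(1+u_a)\ell_a,\qquad \sum_b\kappa_bG_b=-R\,\sigma(R).$$

The result is

$$\Pi\big[(1+u_a)\ell_aG_a-(I-R)G_a^2+R(I-R)G_a\,\sigma(R)\big]A^{-1}.$$

Multiply by $\kappa_au_a$ and sum over $a$. Since $\partial_ag_a=(1-y)/(1+u_ay)^2$, this gives $\Pi K(R)A^{-1}$. □

**Lemma 2.** *For $u\ne v$,*

$$\omega\,\Pi\,K(y)=-2\sum_a\partial_a\big(u_a\,\omega\,\Pi\,g_a\big).$$

*Proof.* Logarithmic differentiation and $\sum_a\kappa_a=0$ give

$$\lambda_a:=-\frac{2\,\partial_a(u_a\omega)}\omega=\kappa_a^2-2\sum_{b\ne a}\kappa_a\kappa_b\frac{u_b}{u_a-u_b}.$$

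Pairing $(a,b)$ with $(b,a)$ shows that $\sum_a\lambda_a=(\sum_a\kappa_a)^2=0$. The same pairing, with the identity $u_bs_a-u_as_b=-(u_a-u_b)\,y\,s_as_b$, gives

$$\sum_a\lambda_as_a=\sum_a\kappa_a^2s_a+2y\sum_{a<b}\kappa_a\kappa_bs_as_b=\sum_a\kappa_a^2(s_a-ys_a^2)+y\sigma^2.$$

Since $u_a\partial_ag_a=(1-y)(s_a-ys_a^2)$, we obtain

$$\sum_a\lambda_ag_a=\sum_a\kappa_a^2\,u_a\partial_ag_a+y(1-y)\sigma^2.$$

The right side of the lemma, divided by $\omega\Pi$, is $\sum_a(\lambda_ag_a+\kappa_au_a\ell_ag_a-2u_a\partial_ag_a)$. This equals $K(y)$ because $\kappa_a^2-2=-\kappa_a$. □

For $0<\varepsilon<1/2$, let $\langle\cdot\rangle_\varepsilon$ be the integral $\langle\cdot\rangle$ restricted to $u,v\le1/\varepsilon$ and $\varepsilon\le t\le1-\varepsilon$.

**Lemma 3.** *There is a data-dependent $\beta\in[0,e^{-\tau}]$ such that, for all $y\in[0,1]$,*

$$|\langle K(y)\rangle_\varepsilon|\le1+\pi\tau^{-1/2},\qquad \lim_{\varepsilon\to0}\langle K(y)\rangle_\varepsilon=1-\beta\,\mathbf 1_{\{y=1\}}.$$

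*Proof.* On this box, each function $u_a\omega\Pi g_a$ is absolutely continuous in $u_a$, with derivative $O((uv)^{-1/2})$. Integrate Lemma 2. The faces $u=0$ and $v=0$ contribute nothing. With $U=1/\varepsilon$, symmetry in $u$ and $v$ gives

$$\langle K(y)\rangle_\varepsilon=b(\varepsilon)-b(1-\varepsilon)-\frac12\int_\varepsilon^{1-\varepsilon}\!\!\int_0^U\big[u\,\omega\,\Pi\,g_1\big]_{u=U}\,dv\,dt,$$

where

$$b(t)=\frac{1-t}{1-ty}\iint_{[0,U]^2}\Pi\,\frac{t\omega}4\,du\,dv\in[0,1].$$

By (8), the last term has modulus at most $\pi\sqrt{U/D(U)}$. This is at most $\pi\tau^{-1/2}$ by (5), and it tends to zero because $\deg D\ge2$.

As $t\to0$, the probability measure $\frac14t\omega\,du\,dv$ concentrates at the origin, where $\Pi\to1$. Hence $b(\varepsilon)\to1$.

If $y<1$, then $b(1-\varepsilon)\to0$. If $y=1$, it tends to $\beta=\frac14\iint[\omega\Pi]_{t=1}\,du\,dv\le D(-1)\le e^{-\tau}$. □

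*Proof of Theorem 1.* Let $\phi_\varepsilon(y)=\langle(1-y)\sigma(y)\rangle_\varepsilon$. Lemma 1 and Fubini's theorem, justified by (6), give

$$\mathbb E\,\phi_\varepsilon(R)=\mathbb E\big[\langle K(R)\rangle_\varepsilon A^{-1}\big]\Psi.$$

Let $P$ be the spectral projection of $R$ for the eigenvalue $1$. By Lemma 3, (6) and dominated convergence, the right side tends to $\mathbb E[(I-\beta P)A^{-1}]\Psi$.

We have $0\le\phi_\varepsilon\uparrow\phi$. Taking traces, monotone convergence shows that $\mathbb E\operatorname{tr}\phi(R)<\infty$ for every $\Sigma$. Next, $\|\phi_\varepsilon(R)\|\le\operatorname{cond}(X)\operatorname{tr}\phi(R)$, which is integrable by the principle in A.1. So the left side tends to $\mathbb E\phi(R)$.

Using $(n-p-1)\,\mathbb E[A^{-1}]\Psi=I-H$, we obtain the exact bias

$$\mathbb EH^\star-H=(n-p-1)\,\mathbb E\big[\beta PA^{-1}\big]\Psi. \tag{10}$$

If $n\ge p+q$, then $P=0$ almost surely and the bias vanishes. Finally, $H^\star$ is a function of the complete sufficient statistic $S=(X,Y)^\top(X,Y)$, so optimality follows from the Lehmann–Scheffé theorem. □

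*Proof of Corollary 1.* The rows of the pseudoinverse $Y_1^+$ have norms distributed as multiples of $1/\chi_{n_1-q+1}$, which is integrable. The same argument applies to $X_2^+$. The two regression matrices in (1) are therefore independent and integrable, with means $\Sigma_{XX}^{-1}\Sigma_{XY}$ and $\Sigma_{YY}^{-1}\Sigma_{YX}$. So $\hat H$ and its averages over splits are unbiased, and Theorem 1 gives the risk comparison.

The average over $O$ is also unbiased. It is rotation invariant, hence a function of $S$. By completeness it equals $H^\star$. □

*Proof of Corollary 2.* Here $D(u)\ge(1+u)^2$, and always $(1-y)\sigma(y)\le s$. By (6) and (8), $H^\star$ is continuous wherever $X$ and $Y$ each have full rank, and $\|H^\star\|\le Cn\operatorname{cond}(X)$.

Fix $L$ and the noise covariance. Then $h(X)=\mathbb E[H^\star_{ii}\mid X]$ is continuous, and by rotation invariance it depends only on $X^\top X$. Now draw the rows of $X$ from any $\mathcal N(0,\Sigma_{XX})$. Row $i$ of $H=L\Sigma_{YY}^{-1}\Sigma_{YX}$ is zero, so $\mathbb Eh(X)=0$. Completeness of the Wishart family and continuity give $h\equiv0$. □

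### A.3 Proof of Theorem 2

An estimator can ignore samples, so we may take $n=d-1$, where $d=p+q$. Put $\Omega=\Sigma^{-1}$. Block inversion gives

$$H=\Omega_{XY}\Omega_{YY}^{-1}\Omega_{YX}\Omega_{XX}^{-1}.$$

On functions of a symmetric matrix $\Omega$, let $\mathcal D=\det[-(1+\delta_{ij})\,\partial/\partial\Omega_{ij}]$. Then

$$\mathcal D\,e^{-\operatorname{tr}(\Omega S)/2}=\det S\cdot e^{-\operatorname{tr}(\Omega S)/2}.$$

Suppose $h$ is unbiased for $H_{ii}$ on an open set. On that set,

$$(\det\Omega)^{-n/2}H_{ii}=(2\pi)^{-nd/2}\int h\,e^{-\operatorname{tr}(\Omega S)/2}\,dX\,dY.$$

A Laplace transform can be differentiated under the integral in the interior of its domain of absolute convergence. Since $\det S=0$, the operator $\mathcal D$ annihilates the left side. By analyticity it does so on the whole positive definite cone. Permuting the factors and summing gives

$$\mathcal Df\equiv0,\qquad f=(\det\Omega)^{-n/2}\operatorname{tr}H.$$

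An unbiased estimator of $\operatorname{tr}H$ leads to the same conclusion. We show that $\mathcal Df(I)\ne0$.

Take anticommuting generators $\bar\eta_i,\eta_i$ for $i\le d$, and set

$$e_i=\bar\eta_i\eta_i,\qquad \theta_{ij}=\bar\eta_i\eta_j+\bar\eta_j\eta_i.$$

These elements commute and are nilpotent. For any analytic $f$, the number $\mathcal Df(I)$ is the coefficient of $e_1\cdots e_d$ in the finite Taylor expansion of $f(I-\theta)$. To see this, note that both quantities are fixed linear combinations of derivatives of $f$ at $I$. They agree on every exponential $e^{-\operatorname{tr}((\Omega-I)S)/2}$ with $S$ symmetric, because the top coefficient of $\exp\sum_{ij}S_{ij}\bar\eta_i\eta_j$ is $\det S$.

Direct multiplication gives $\theta_{ik}\theta_{kj}=-e_k\theta_{ij}$. In this subsection, let $a=\sum_{i\le p}e_i$ and $b=\sum_{i>p}e_i$. Then

$$\theta^2=-(a+b)\theta,\qquad \theta_{XX}\theta_{XY}=-a\,\theta_{XY},\qquad \theta_{YY}\theta_{YX}=-b\,\theta_{YX},$$

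$$\operatorname{tr}\theta=2(a+b),\qquad \operatorname{tr}(\theta_{XY}\theta_{YX})=-2ab.$$

Expanding $\operatorname{tr}\log(I-\theta)$ gives $\det(I-\theta)=(1+a+b)^{-2}$. Therefore

$$f(I-\theta)=\frac{-2ab\,(1+a+b)^n}{(1+a)(1+b)}.$$

The coefficient of $a^{p-1}b^{q-1}$ in $(1+a+b)^n/((1+a)(1+b))$ is

$$\sum_{k=0}^{p-1}(-1)^k\binom n{p-1-k}\binom{q-1+k}{q-1}=\sum_{k=0}^{p-1}\binom n{p-1-k}\binom{-q}k=\binom{n-q}{p-1}=1,$$

by Vandermonde's identity. Since $a^pb^q=p!\,q!\,e_1\cdots e_d$, we get $\mathcal Df(I)=-2\,p!\,q!\ne0$, a contradiction.

For $p,q\ge2$, the condition $n\ge p+q$ implies $n\ge\max(p,q)+2$, so Theorem 1 gives the converse. □

### A.4 Proof of Theorem 3

Substitute $\ell_a=\sum_jx_j/(1+u_ax_j)$ into (9), and use $\frac{xu(1+u)}{1+ux}=u-\frac{(1-x)u}{1+ux}$. This gives

$$K(0)=(m-1)s-\sum_j(1-x_j)\sigma(x_j),\qquad K(1)=\sum_jx_j\sigma(x_j).$$

Lemma 3 then yields

$$(m-1)\langle s\rangle=1+\operatorname{tr}\phi(R),\qquad \sum_jx_j\langle\sigma(x_j)\rangle=1-\beta. \tag{11}$$

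The first identity gives (3). The formula is symmetric because $D$ is unchanged when $X$ and $Y$ are exchanged.

Now let $\tau>6$. For $i\ne j$,

$$|\sigma(x_i)-\sigma(x_j)|\le\frac{s^2}{(1-tx_i)(1-tx_j)}.$$

The denominator cancels two factors of $D(-t)$. The product of the remaining factors is at most $e^{-(\tau-2)t}\le(1+2t)^{-(\tau-2)/2}$. By (5), (7) and $(1+u)(1+v)(1+2t)\ge1+s$,

$$\big\langle|\sigma(x_i)-\sigma(x_j)|\big\rangle\le\frac12\int_0^\infty\frac{s\,ds}{(1+s)^{(\tau-2)/2}}=\frac2{(\tau-4)(\tau-6)}.$$

Average over $j$ with weights $x_j/\tau$ and use the second identity in (11):

$$\Big|\langle\sigma(x_i)\rangle-\frac1\tau\Big|\le\frac2{(\tau-4)(\tau-6)}+\frac{e^{-\tau}}\tau\le\frac2{(\tau-6)^2}.$$

Every eigenvalue $y<1$ of $R$ is some $x_i$, and $\phi(1)=0$. Hence $|\phi(y)-(1-y)/\tau|\le2/(\tau-6)^2$ on the spectrum of $R$. □

### A.5 Proof of Theorem 4

Invertible linear changes of the columns of $Y$ leave $H$ and $H^\star$ unchanged. Changes of the columns of $X$ conjugate both by the same matrix. We may therefore assume $\Sigma_{XX}=I$ and $\Sigma_{YY}=I$, so that $\Sigma\preceq2I$ and $\Psi\preceq I$.

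The original score becomes $w_1^\top Hw_2$ with $|w_1|^2|w_2|^2=V_i$, so it suffices to treat unit vectors $w_1,w_2$. Constants below depend only on $\delta$, and $n$ is large.

**Step 1: a good event.** We use two bounds for an $N\times r$ standard Gaussian matrix $G$:

- $\mathbb P(\|G\|>\sqrt N+\sqrt r+x)\le e^{-x^2/2}$ for $x\ge0$ (Davidson & Szarek, 2001, Theorem II.13).
- $\mathbb P\big(\|G^+\|\ge e\sqrt N\,x/(N-r+1)\big)\le x^{-(N-r)}$ for $x\ge1$ and $N-r\ge4$ (Halko et al., 2011, Proposition 10.4).

Call a variable *controlled* if its moments up to order 16 are at most $C$ and it exceeds $C$ with probability at most $Ce^{-cn}$. By these bounds, $\|A\|/n$, $n\|A^{-1}\|$, $n\|Y^+\|^2$ and $|z_k|^2/n$ are controlled.

For $k<l$, let $A^{kl}=A-z_kz_k^\top-z_lz_l^\top$. We claim that $n\|(A^{kl})^{-1}\|$ is controlled. The law of $B$ given $Y^\top Y$ does not depend on $n$. So if $Y^\top Y$ had $n-2$ degrees of freedom, $A^{kl}$ would be standard Wishart with $n-2$ degrees of freedom. Relative to that law, the true law of $Y^\top Y$ has density proportional to $\det(Y^\top Y)$. By Bartlett's decomposition, this density has second moment

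$$\prod_{j=m-1}^{n-2}\frac{j+2}j=\frac{n(n-1)}{m(m-1)}\le C.$$

The claim follows from the second Gaussian bound and the Cauchy–Schwarz inequality.

Put $\Gamma=1+2\max_k|z_k|^2\max_{k<l}\|(A^{kl})^{-1}\|$. Union bounds give a constant $C_0$ such that

$$\mathbb P(\Gamma>C_0)\le Ce^{-cn},\qquad \mathbb E\Gamma^8\le Cn^3.$$

Let $Z_{kl}$ consist of rows $k$ and $l$ of $Z$. By Woodbury's identity, the corresponding $2\times2$ principal submatrix of $W$ is

$$\big(I+Z_{kl}(A^{kl})^{-1}Z_{kl}^\top\big)^{-1}\succeq\Gamma^{-1}I.$$

Thus $\tau\ge m/\Gamma$. By interlacing, $W$ has two eigenvalues at least $1/\Gamma$, so $D(u)\ge(1+u)^2/\Gamma^2$. Then (8) gives $0\le\phi\le\langle s\rangle\le C\Gamma^2$.

**Step 2: bias.** By (6), (10) and Step 1,

$$\|\mathbb EH^\star-H\|\le n\,\mathbb E\big[e^{-\tau}\|A^{-1}\|\big]\le Ce^{-cn}.$$

**Step 3: an elementary proxy.** Define

$$\xi=\frac{n-p-1}{\max(\tau,\ m/C_0)},\qquad H^\circ=I-\xi\,(I-R).$$

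By Theorem 3, the eigenvalues of $H^\star-H^\circ$ have modulus at most $C/n$ when $\Gamma\le C_0$. They always have modulus at most $Cn\Gamma^2$. By (6) and Hölder's inequality,

$$\mathbb E\|H^\star-H^\circ\|^2\le C/n^2. \tag{12}$$

**Step 4: variance.** Let $P_X=XX^+$ and $P_Y=YY^+$. Then $R=X^+P_YX$ and $\operatorname{tr}R=\operatorname{tr}(P_XP_Y)$. The differentials are

$$dX^+=-X^+(dX)X^++A^{-1}(dX)^\top(I-P_X),$$

$$dP_Y=(I-P_Y)(dY)Y^++\text{its transpose},$$

and likewise for $P_X$. With $\Delta=\|X^+\|\|dX\|_F+\|Y^+\|\|dY\|_F$, they give

$$\|dR\|\le3\operatorname{cond}(X)\,\Delta,\qquad |d\tau|\le2\sqrt{\min(p,q)}\,\Delta.$$

As a function of $\tau\in[0,m]$, $\xi$ is bounded by $C$ and is $(C/n)$-Lipschitz. So $\operatorname{tr}H^\circ=p-\xi(m-\tau)$ is $C$-Lipschitz in $\tau$.

The set where $X$ or $Y$ loses rank has codimension at least two, so these statistics are locally absolutely continuous on almost every coordinate line. The Gaussian Poincaré inequality $\operatorname{Var}f\le\|\Sigma\|\,\mathbb E|\nabla f|^2$ and Step 1 give

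$$\operatorname{Var}(w_1^\top H^\circ w_2)\le\frac Cn,\qquad \operatorname{Var}(\operatorname{tr}H^\circ)\le\frac{C\min(p,q)}n.$$

Together with Step 2 and (12), this proves the bounds for the scores. For the trace, (3) lets us assume $p\le q$. Then (12) contributes at most $Cp^2/n^2\le Cp/n$, and the squared bias is smaller still. □

**The Cramér–Rao bounds.** Let $p\le q$ and $H=\rho^2I$. In canonical coordinates, with $x,y\in\mathbb R^p$ the paired variates, the efficient influence function of $H$ is

$$\rho(xy^\top+yx^\top)-\rho^2(xx^\top+yy^\top)=\rho(1-\rho^2)(g_+g_+^\top-g_-g_-^\top).$$

Here $g_\pm=(x\pm y)/\sqrt{2(1\pm\rho)}$ are independent standard Gaussian vectors. The variance is $2\rho^2(1-\rho^2)^2(V_i+1)$ for a score and $4p\rho^2(1-\rho^2)^2$ for the trace. Setting $\rho^2=1/2$ and dividing by $n$ gives the bounds stated in Section 2.2.
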